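# Sound and complete causal discovery without an oracle for autocorrelated time series with latent confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerhardus and Runge proved that their LPCMCI algorithm is sound and complete if all conditional independence decisions are perfect, and they left false positive control open. We remove the assumption of perfect decisions and prove false positive control. We construct a test with which LPCMCI, run on one trajectory of a faithful process, almost surely returns the correct graph at all sufficiently large sample sizes $T$. The process must be generated by its noise variables. It may be nonlinear, and no mixing rate is assumed. Discrete observations need no further condition, and continuous observations need Hölder mechanisms. After a pruning step, the probability of any false link is at most a prescribed $\alpha_T$, uniformly over the strength of autocorrelation. This bound holds at every $T$ if all observed series are autocorrelated, and otherwise beyond a threshold determined by the size of the graph. Every sequence with $T\alpha_T\to\infty$ can be prescribed. We show that no consistent method attains any other sequence, and that none can avoid the threshold.

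## 1 Introduction

Constraint-based causal discovery for time series is usually analyzed with an oracle for conditional independence (CI). In applications the oracle has to be replaced by tests on a single dependent trajectory. This is delicate in the presence of latent series, which can carry arbitrarily long memory that no observed conditioning set removes. The main theorem of Gerhardus and Runge [1] on Latent PCMCI (LPCMCI) is an oracle statement. Their concluding section leaves open the proof of false positive control for latent, nonlinear, autocorrelated processes, for LPCMCI as well as for other constraint-based algorithms. Our **main contribution** is Theorem 3, which obtains soundness and completeness from the data and adds such control. Our **technical contributions** are a description of what a d-separation implies along a whole trajectory, and an inequality that bounds spurious dependence by the largest ordinates of an observable periodogram. **Outline:** Sec. 2 presents the setting and earlier work, Sec. 3 the method and the theorems, and Sec. 4 their strengths and weaknesses. All proofs are in the Supplementary Material (SM).

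## 2 Causal discovery from a single trajectory with latent confounders

### 2.1 Preliminaries

As in [1], the model is
$$V^j_t=f_j\big(pa(V^j_t),\eta^j_t\big),\qquad j=1,\dots,\tilde N,\quad t\in\mathbb Z. \tag{1}$$
Parents lie at lags $0,\dots,p$. The parent structure, the measurable functions $f_j$ and the laws of the jointly independent noises do not depend on $t$. There are no causal cycles and no selection variables, and all variables take values in standard Borel spaces. The time series graph is denoted by $\mathcal G$.

We observe $N$ of the series at times $1,\dots,T$. Each observed series is *discrete* (integer-valued) or *continuous* (real-valued). We call $\mathcal G$ *autocorrelated* if $V^j_{t-1}$ is an ancestor of $V^j_t$ for every observed $j$.

**Assumption 1 (The noise generates the process).** There is a measurable $F$ such that $\mathbf V_t=F(\boldsymbol\eta_t,\boldsymbol\eta_{t-1},\dots)$ almost surely for all $t$.

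This is the usual notion of a causal stationary solution [20]. It excludes, for example, a random confounder that is frozen for all time. It puts no bound on how slowly dependence decays.

**Assumption 2 (Hölder mechanisms).** There are $L\ge1$, $\beta\in(0,1]$ and $L_j\ge 0$ with $\sum_jL_j\le L$ such that the following holds for all $\delta\in(0,1]$. Let $x,x'$ be values of $pa(V^j_t)$ that differ only in continuous observed coordinates, by at most $\delta$ in each.

- *i)* The laws of $f_j(x,\eta^j_t)$ and $f_j(x',\eta^j_t)$ are within $L_j\delta^\beta$ in total variation.
- *ii)* If $V^j$ is continuous and observed, then $f_j(x,\eta^j_t)$ has a jointly measurable density $\kappa_j(y|x)\le L$, and $|\kappa_j(y|x)-\kappa_j(y'|x')|\le L_j\delta^\beta$ for $|y-y'|\le\delta$.

Assumption 2 is void if all observed series are discrete. It also holds for additive noise models with Lipschitz functions and bounded Lipschitz noise densities of bounded variation. This covers the continuous mechanisms simulated in [1]. Some restriction on continuous conditions is necessary even for independent samples [15]. Both assumptions are in force from here on.

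### 2.2 Existing methods

**Oracle results.** The algorithms tsFCI [3], SVAR-FCI [4], LPCMCI [1] and TS-ICD [5] allow for latent confounders. Gerhardus [2] later characterized the relevant class of graphs and gave an algorithm for the most informative target, the ts-DPAG. These results presuppose correct CI decisions.

**Statistical guarantees.** Biswas and Mukherjee [6] prove consistency of the PC algorithm under mixing conditions. The time series CI tests of Wieck-Sosa et al. [7] and of Shi and Shah [8] are calibrated asymptotically, under conditions on temporal dependence and on regression errors. Jahn et al. [9] control false discoveries for causally sufficient linear Gaussian models, given valid $p$-values.

**Tests without mixing rates.** Closest to our work are the shift tests of Harris [10] and of Yuan and Shou [11]. They are valid at every sample size under stationarity alone, but their null hypothesis is the unconditional independence of two entire processes. Even that hypothesis cannot be tested consistently under ergodicity alone [12, 13], and Yao and Zhou [14] study on which subclasses it can. We know of no earlier test that is consistent, and valid uniformly over mixing rates, for general d-separations in model (1).

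We borrow the averaging over time shifts from [10, 11] and the binning of continuous conditions from [16]. Deleting the edges out of a conditioning set is a known way to read d-separation [18]. Finite-memory approximation is used as in [20], and separating large from small Fourier coefficients is standard in additive combinatorics. Our pruning step is the adjacency criterion of the SGS algorithm [19].

### 2.3 On soundness, completeness, and false positives

Fix the maximum lag $\tau=\tau_{\max}$. The *window* consists of the times $-\tau,\dots,0$ and contains $w=N(\tau+1)$ observed variables. A *query* $(A,B,\mathcal S)$ consists of two of them and a set $\mathcal S$ of others. We call the process *faithful* if, for every query, $A\perp\!\!\!\perp B\mid\mathcal S$ implies d-separation in $\mathcal G$.

The target is the partial ancestral graph $\mathcal P(\mathcal G)$ of [1, Sec. 2.3]. Two variables are non-adjacent in it exactly when some time-shifted copy of the pair within the window is d-separated by observed window variables. A reported link between such variables is a *false link*. We use the main theorem of [1] in the following form.

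**Oracle theorem** ([1, Theorem 2]). *If every query is answered according to d-separation in $\mathcal G$, then LPCMCI returns $\mathcal P(\mathcal G)$.*

LPCMCI also reads the values of test statistics. They only order its search and play no role in this statement.

### 2.4 Motivational example

Let $X,Y,Z$ be binary and observed, with $R_t\to X_t\leftarrow Z_t\to Y_t\leftarrow R'_t$. Here $Z$ is i.i.d., and $R,R'$ are independent latent Markov chains that switch between two regimes. Then $Z_t$ d-separates $X_t$ and $Y_t$.

If regimes last about $T$ steps, both chains switch once near the middle of the sample with probability bounded away from zero. The contingency table of $X_t,Y_t$ given $Z_t$ then shows a spurious dependence of constant size. Such a process exists for every $T$. Conditioning on observed parents does not help, because the memory is latent. A shift test for the independence of $X$ and $Y$ does not help either, because they are dependent through $Z$.

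## 3 Latent PCMCI without an oracle

### 3.1 Tables and their effect size

Fix a query. Write $W=\{A,B\}\cup\mathcal S$, let $d$ be the number of continuous variables in $\mathcal S$, and let $A_t,B_t,\mathcal S_t,W_t$ denote translates by $t$.

A *probe* $(a,b,s)$ consists of rational thresholds $a,b$ and a rational value $s$ of $\mathcal S$, integer in the discrete coordinates. For a bin width $\delta\in(0,1]$ it defines the observable $2\times2$ table
$$U_t(x,y)=(L\delta)^{-d}\,\mathbf 1\big\{\mathbf 1(A_t\le a)=x,\ \mathbf 1(B_t\le b)=y,\ \mathcal S_t\in s+[0,\delta)^{|\mathcal S|}\big\}.$$

Let $\Psi_t(x,y)$ be $L^{-d}$ times the conditional density of $(\mathbf 1(A_t\le a),\mathbf 1(B_t\le b),\mathcal S_t)$ at $(x,y,s)$, given all noises before time $t-\tau$. Lemma S2 fixes the version. The *effect size* of the probe is $\lambda=|\det\mathbb E\Psi_0|$. Every conditionally dependent query has a probe with $\lambda>0$.

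**Definition 1 (Admissible strides).** An integer $D$ is *admissible* if *a)* $\mathcal G$ is autocorrelated and $D>\tau$, or *b)* $D>\tau+\tilde Np$ and $D$ is divisible by each of $1,\dots,\tilde Np$.

Let $M_t$ be the conditional expectation of $\Psi_t$ given the noises of all ancestors of $W_{t-D},W_{t-2D},\dots$.

**Lemma 1 (d-separation along a trajectory).** *Let $\mathcal S$ d-separate $A$ and $B$, and let $D$ be admissible. Then $M_{iD}=\varphi_i\psi_i^\top$, where $(\varphi_i)$ and $(\psi_i)$ are stationary sequences in $[0,1]^2$ that are independent of each other. In particular, $\det\mathbb E\Psi_0=0$.*

### 3.2 Introducing the periodogram norm

The factors in Lemma 1 are not observed, so a test cannot shift one against the other. We instead use the shifts inside a proof, to obtain an inequality that involves only the product.

For $y\in\mathbb R^n$ with mean $\bar y$, put
$$\hat y(\omega)=\frac1n\sum_{i=1}^ny_ie^{-\iota\omega i},\qquad \omega\in\Omega=\{\pi j/n:0\le j<2n\},\quad\iota=\sqrt{-1}.$$
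For $1\le k\le n$, let $\|y\|_{(k)}^2$ be the sum of the $k$ largest values of $|\hat y(\omega)|^2$, and let $\rho(y)=\|y-\bar y\|_{(k)}$. For a sequence of tables, both quantities denote the maximum over the four entries.

**Lemma 2 (Spurious dependence is visible in the periodogram).** *Let $(\varphi_i)$ and $(\psi_i)$ be random sequences in $[0,1]^2$ that are independent of each other, with $(\psi_i)$ stationary. For $M=(\varphi_i\psi_i^\top)_{i=1}^n$ and every $\theta>0$,*
$$\mathbb P\big(\rho(M)\le\theta\ \text{ and }\ |\det\bar M|>16\theta\big)\le 4/k .$$

### 3.3 A test for d-separation

Choose a stride $D>\tau$ and put $n=\lfloor(T-\tau)/D\rfloor$. For $c=1,\dots,D$, the $c$-th *subsample* consists of the times $\tau+c+(i-1)D$ with $1\le i\le n$. Choose $1\le k\le n$, a bin width $\delta$, a finite set $\Pi$ of probes and a tolerance $\varepsilon\ge\varepsilon_0$, where
$$h=\sqrt{\frac{8k}{n}\log\frac{30n}{k}},\qquad \gamma=(\tau+1)L\delta^\beta\,\mathbf 1(d>0),\qquad \varepsilon_0=2\delta^{-d}h+4\gamma .$$
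A subsample *votes* for a probe if $\varepsilon\le1$ and its sequence $U$ of tables satisfies
$$|\det\bar U|>40\,\big(\rho(U)+\varepsilon\big). \tag{2}$$
The test answers "dependent" if some probe receives votes from more than half of the subsamples. Otherwise it answers "independent".

**Theorem 1 (Finite-sample level).** *If $\mathcal S$ d-separates $A$ and $B$ and $D$ is admissible, the test answers "dependent" with probability at most $4|\Pi|\log_2(n/k)/k$.*

For autocorrelated graphs and $D=\tau+1$, this bound involves neither the number of latent series nor the order of the process.

To describe the power, put $\Psi^m_t=\mathbb E[\Psi_t\mid\boldsymbol\eta_{t-m+1},\dots,\boldsymbol\eta_t]$ and $e_m^2=\mathbb E\|\Psi_0-\Psi_0^m\|_F^2$ for $m\ge1$. Martingale convergence gives $e_m\to0$.

**Theorem 2 (Finite-sample power).** *Let a probe in $\Pi$ have effect size $\lambda>0$, and let $\varepsilon+\sqrt m\,h\le\lambda/1600$. Then the test answers "independent" with probability at most $32e^{-k}+(400e_m/\lambda)^2$.*

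As an illustration, let the observed alphabets be finite, let $D$ be fixed, and let $e_m$ decay geometrically. Take $k$ of order $\alpha^{-1}\log T$ and $m$ of order $\log(1/\lambda)$. The test then has level $\alpha$ and power $0.9$ once $T$ is of order $\alpha^{-1}\lambda^{-2}$, up to logarithmic factors.

### 3.4 The algorithm

A valid test does not by itself control false links. After a false negative, LPCMCI may never examine a true separating set [1, Sec. 2.4]. We therefore add a pruning step.

**Algorithm 1.**

1. Run LPCMCI with the test of Sec. 3.3.
2. For every remaining link, test each time-shifted copy of the pair within the window, given each set of other observed window variables.
3. Delete the link and its copies if any of these tests answers "independent". Return the resulting graph.

**Theorem 3 (LPCMCI is sound and complete without an oracle).** *Fix $N$, $\tau$, the variable types, $(L,\beta)$, and levels $\alpha_T\in(0,1)$ with $T\alpha_T\to\infty$. The test can be tuned, using only these inputs and $T$, so that the following holds for every process that satisfies Assumptions 1 and 2.*

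**1.)** *Almost surely, for all sufficiently large $T$, every d-separated query is answered "independent" and every conditionally dependent query is answered "dependent". If the process is faithful, Algorithm 1 therefore almost surely returns $\mathcal P(\mathcal G)$ for all sufficiently large $T$, and so does its first step alone.*

**2.)** *For every $T\ge T_0$, with probability at least $1-\alpha_T$, no d-separated query is answered "dependent" and the output has no false link. Faithfulness is not required. The threshold $T_0$ depends on the process only through $\tilde Np$, and $T_0=1$ if $\mathcal G$ is autocorrelated.*

A constant level $\alpha_T=\alpha$ is a special case. Under faithfulness, part 1.) supplies the entire d-separation oracle on the window. The algorithm of [2] thus also recovers the ts-DPAG from one trajectory. Sec. S3 shows that part 1.) is attainable without knowing $(L,\beta)$.

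Both restrictions in part 2.) are necessary. Consider two binary observed series and any $\tau$. Call a possibly randomized method *consistent* if, for every faithful process, it returns the adjacencies of $\mathcal P(\mathcal G)$ with probability tending to one. Let $\mathrm{FP}_T(\mathcal G)$ be the supremum of its probability of a false link over all processes with graph $\mathcal G$.

**Theorem 4 (Optimality).** *Every consistent method satisfies the following.*

**1.)** *$T\cdot\mathrm{FP}_T(\mathcal G_0)\to\infty$ for a fixed graph $\mathcal G_0$ with $\tilde N=4$ and $p=1$.*

**2.)** *$\sup_{\mathcal G}\mathrm{FP}_T(\mathcal G)\to1$, where $\mathcal G$ ranges over graphs with $\tilde N=3$.*

### 3.5 Back to the motivational example

In Sec. 2.4, the two factors of Lemma 1 are, up to a constant, the predicted laws of $X_t$ and $Y_t$ given $Z_t=s$ and the earlier regimes. The regime switches that inflate $\det\bar U$ also create large low-frequency ordinates in the periodogram of $U$. These raise the threshold in (2). Lemma 2 shows that, outside an event of small probability, the same happens for every form of latent dynamics. Under a fixed true dependence, $\rho(U)$ tends to zero on most subsamples while the determinant does not.

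## 4 Discussion and future work

The main **strength** of Theorem 3 is its uniformity. For a given graph and given Hölder constants, one false positive bound covers all mechanisms, latent state spaces and strengths of autocorrelation, and the range of attainable levels is exact.

Its **weaknesses** are as follows. Assumptions 1 and 2, which the oracle theorem does not need, take the place of the oracle. The constants are conservative, and we make no empirical claims. Pruning can take exponentially many tests in $w$. The finite-sample guarantee concerns dependencies and adjacencies, while edge marks are only guaranteed to be eventually correct.

**Future work** could combine the periodogram threshold with regression-based statistics, or extend Lemma 1 to selection variables.

## Broader impact

Error guarantees under strong autocorrelation can reduce spurious causal claims from observational records. A link that our method does not report should not be read as evidence that the link is absent.

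## References

[1] A. Gerhardus, J. Runge. High-recall causal discovery for autocorrelated time series with latent confounders. *NeurIPS*, 2020.

[2] A. Gerhardus. Characterization of causal ancestral graphs for time series with latent confounders. *Ann. Statist.*, 2024.

[3] D. Entner, P. Hoyer. On causal discovery from time series data using FCI. *PGM*, 2010.

[4] D. Malinsky, P. Spirtes. Causal structure learning from multivariate time series in settings with unmeasured confounding. *KDD Workshop on Causal Discovery*, 2018.

[5] R. Y. Rohekar, S. Nisimov, Y. Gurwicz, G. Novik. From temporal to contemporaneous iterative causal discovery in the presence of latent confounders. *ICML*, 2023.

[6] R. Biswas, S. Mukherjee. Consistent causal inference from time series with PC algorithm and its time-aware extension. arXiv:2210.09038.

[7] M. Wieck-Sosa, M. Haddad, A. Ramdas. The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647.

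[8] J. Shi, R. Shah. Conditional independence testing in time series. arXiv:2609.20772.

[9] E. Jahn, V. Chandrasekaran, F. Eberhardt, L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376.

[10] K. Harris. A shift test for independence in generic time series. arXiv:2012.06862.

[11] A. Yuan, W. Shou. A rigorous and versatile statistical test for correlations between stationary time series. *PLoS Biology*, 2024.

[12] D. Ryabko. Asymptotic nonparametric statistical analysis of stationary time series. arXiv:1904.00173.

[13] S. Yao. Independence is not always consistently testable. arXiv:2608.07860.

[14] S. Yao, Y. Zhou. A spectral boundary for independence learnability. arXiv:2610.38999.

[15] R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

[16] M. Neykov, S. Balakrishnan, L. Wasserman. Minimax optimal conditional independence testing. *Ann. Statist.*, 2021.

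[17] S. Lauritzen, A. P. Dawid, B. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.

[18] A. Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

[19] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[20] W. B. Wu. Nonlinear system theory: another look at dependence. *PNAS*, 2005.

[21] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.

# Supplementary material

## S1 Notation and elementary facts

For a set $H$ of nodes, $H+t$ is its translate in time and $\eta_H$ is the family of its noises. Every node is its own ancestor. We write $Q=an(W)$. "Before the window" means at a time smaller than $-\tau$.

The function $\|\cdot\|_{(k)}$ is a norm and $\rho$ is a seminorm. Parseval's identity reads $\sum_{\omega}|\hat y(\omega)|^2=\frac2n\sum_i y_i^2$, and $\hat y(0)=\bar y$. Hence
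$$|\bar y|\le\|y\|_{(k)}\le\Big(\frac2n\sum_iy_i^2\Big)^{1/2},\qquad \rho(y)\le\|y\|_{(k)}+\sqrt2\,|\bar y|\le2.5\,\|y\|_{(k)}. \tag{S1}$$
If a $2\times2$ matrix has entries in $[0,1]$ and each entry is changed by at most $x\le1$, its determinant changes by at most $2(2x+x^2)\le6x$.

A random vector $y$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle v,y\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$. If $z$ is an adapted sequence in $[0,c]$, Hoeffding's lemma shows that its vector of martingale differences is $(c/2)$-subgaussian.

We also use the moralization criterion [17]. In a finite DAG, $\mathcal S$ d-separates $A$ and $B$ if and only if it separates them in the moral graph of the subgraph induced by $an(W)$.

## S2 Proofs

**Lemma S1 (Only ancestral noises matter).** *Every $V_v$ is almost surely a measurable function of $\eta_{an(v)}$.*

**Proof of Lemma S1.** Let $Z$ be a bounded measurable function of $V_v$. Iterate (1) back to time $-m$ and apply Assumption 1. This expresses $Z$ through the noises of ancestors of $v$ after time $-m$ and all noises up to time $-m$. By independence, the conditional expectation of $Z$ given all noises after time $-m$ is a function of $\eta_{an(v)}$. It converges almost surely to $Z$ as $m\to\infty$. Taking for $Z$ a Borel embedding of the value space into $[0,1]$ proves the claim. $\square$

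We now construct $\Psi$. For a value $s$ of $\mathcal S$ and $v\in Q$, define $V^s_v$ as follows. Before the window, $V^s_v=V_v$. For $v\in\mathcal S$, $V^s_v=s_v$. For the finitely many remaining nodes, $V^s_v=f_v(V^s_{pa(v)},\eta_v)$, in topological order. For discrete $v$, let $\kappa_v$ denote the probability mass function given the parents. Put
$$\Phi(s)(x,y)=L^{-d}\,\mathbf 1\{\mathbf 1(V^s_A\le a)=x\}\,\mathbf 1\{\mathbf 1(V^s_B\le b)=y\}\prod_{v\in\mathcal S}\kappa_v\big(s_v\mid V^s_{pa(v)}\big). \tag{S2}$$
Let $\Psi(s)$ be the integral of $\Phi(s)$ over the noises in the window. For a probe, $\Psi_t$ is the translate of $\Psi(s)$ by $t$. Its entries lie in $[0,1]$, and it depends on neither $\delta$ nor $D$.

**Lemma S2 (Properties of $\Psi$).**

**1.)** *$L^d\Psi(\cdot)$ is a conditional density of $(\mathbf 1(A\le a),\mathbf 1(B\le b),\mathcal S)$ given the noises before the window.*

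**2.)** *If $s,s'$ differ only in continuous coordinates, by at most $\delta$ in each, then the entries of $\Psi(s)$ and $\Psi(s')$ differ by at most $\gamma$.*

**3.)** *If $A$ and $B$ are dependent given $\mathcal S$, some probe has $\lambda>0$.*

**Proof of Lemma S2.** **1.)** Given the earlier noises, all variables before the window are fixed. The joint law of the window nodes of $Q$ is then the composition of their transition kernels. Write the kernels of the nodes in $\mathcal S$ through their densities and apply Fubini's theorem.

**2.)** Absorb one factor $1/L$ into the density of each continuous node of $\mathcal S$. An entry of $\Psi(s)$ is then an iterated integral of an indicator, with a $[0,1]$-valued weight for each node of $\mathcal S$ and a probability kernel for each other window node of $Q$. Replace $s$ by $s'$ in one weight or kernel at a time. By Assumption 2, a replacement at a node of series $j$ changes the integral by at most $L_j\delta^\beta$. Each series has at most $\tau+1$ nodes in the window, which gives the bound. For $d=0$ we have $s=s'$.

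**3.)** Suppose that $\det\mathbb E\Psi(s)=0$ for all probes. By 2.), this extends to all $s$. A probability table of size $2\times2$ with determinant zero is the product of its marginals. By 1.), the indicators $\mathbf 1(A\le a)$ and $\mathbf 1(B\le b)$ are therefore independent given $\mathcal S$ for all rational $a,b$. Hence $A\perp\!\!\!\perp B\mid\mathcal S$. $\square$

**Proof of Lemma 1.** *Step 1: two sides.* In the subgraph induced by $Q$, delete all edges out of nodes of $\mathcal S$. Let $Q^A$ be the connected component of $A$, ignoring directions, and let $Q^B=Q\setminus Q^A$.

We claim that $B\in Q^B$. Otherwise some path in $Q$ joins $A$ and $B$ without using an edge out of $\mathcal S$. Each node of $\mathcal S$ on this path is a collider whose two neighbors lie outside $\mathcal S$. Take the finite subgraph induced by $W$, this path, and one directed path from each of its nodes to $W$. All its nodes are ancestors of $W$, and its moral graph joins $A$ and $B$ outside $\mathcal S$. So $A$ and $B$ are d-connected in this subgraph and hence in $\mathcal G$, a contradiction.

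*Step 2: factorization at one time.* Every parent of a node in $Q$ lies in $\mathcal S$ or on the same side as that node. If $z\in Q$ is before the window, then $an(z)$ avoids $\mathcal S$ and thus lies on the side of $z$. By Lemma S1 and induction, each $V^s_v$ is a function of the noises on the side of $v$. So is each weight $\kappa_v$ in (S2).

Grouping the factors of (S2) by side gives $\Phi(s)=\Phi^A(\Phi^B)^\top$. Here $\Phi^A,\Phi^B\in[0,1]^2$ are functions of $\eta_{Q^A}$ and $\eta_{Q^B}$, respectively. Put $H=\bigcup_{i\ge1}an(W-iD)$. This set lies before the window, so independence of the noises yields
$$M_0=\mathbb E[\Phi(s)\mid\eta_H]=\varphi_0\psi_0^\top,\qquad \varphi_0=\mathbb E[\Phi^A\mid\eta_{H\cap Q^A}],\quad \psi_0=\mathbb E[\Phi^B\mid\eta_{H\cap Q^B}].$$
Let $\varphi_i,\psi_i$ be the translates by $iD$. These sequences are stationary. It remains to prove that they are independent of each other.

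*Step 3: anchors.* Call $z\in Q$ an *anchor* if it lies before the window and $z-D\in an(z)$. We show that every $v\in H\cap Q$ is an ancestor of an anchor.

In case a) of Definition 1, every node of $W-iD$ with $i\ge1$ is an anchor, which gives the claim.

In case b), the time of $v$ is at most $-D<-\tau-\tilde Np$. Follow a directed path from $v$ to $W$. Each edge advances time by at most $p$, so the path has at least $\tilde N+1$ nodes before the window. Among the first $\tilde N+1$, two belong to the same series. They have the form $z-e$ and $z$, with $1\le e\le\tilde Np$ and $z-e\in an(z)$. Since $e$ divides $D$ and $\mathcal G$ is invariant under translation, $z$ is an anchor.

*Step 4: independence.* Let $K^A$ be the union of $an(z)$ over all anchors $z\in Q^A$, and define $K^B$ likewise. Steps 2 and 3 give
$$H\cap Q^A\subseteq K^A\subseteq Q^A,\qquad H\cap Q^B\subseteq K^B\subseteq Q^B .$$
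For an anchor, $an(z)-D=an(z-D)\subseteq an(z)$. Thus $K^A+iD$ and $K^B+iD$ both increase with $i$. They are disjoint for each $i$, so their unions over $i\in\mathbb Z$ are disjoint. The sequence $(\varphi_i)$ is a function of the noises of the first union, and $(\psi_i)$ of those of the second. This proves independence.

Finally, $\mathbb E\Psi_0=\mathbb EM_0=\mathbb E\varphi_0\,(\mathbb E\psi_0)^\top$ has determinant zero. $\square$

**Proof of Lemma 2.** *Step 1: a correlation bound.* Let $\|y\|_{(k)}\le\theta$ and $z\in[0,1]^{2n}$, and put $c(r)=\frac1n\sum_{i=1}^ny_iz_{i+r}$. We claim that every $E\subseteq\{0,\dots,n-1\}$ of size $m\ge2n/k$ satisfies
$$\Big(\sum_{r\in E}c(r)^2\Big)^{1/2}\le2\theta\sqrt m. \tag{S3}$$
Expand $z_j=\sum_{\omega\in\Omega}\tilde z(\omega)e^{-\iota\omega j}$, where $\sum_\omega|\tilde z(\omega)|^2\le1$. Then $c(r)=\sum_\omega\tilde z(\omega)\hat y(\omega)e^{-\iota\omega r}$.

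Write $c=c_1+c_2$, where $c_1$ collects the $k$ frequencies with the largest $|\hat y|$. Cauchy–Schwarz gives $|c_1(r)|\le\theta$. At all other frequencies $|\hat y|^2\le\theta^2/k$, so Parseval's identity gives $\sum_{r=0}^{2n-1}|c_2(r)|^2\le2n\theta^2/k\le m\theta^2$. The triangle inequality proves (S3).

*Step 2: one row.* Fix realizations of both sequences, and let $u_i$ be a fixed coordinate of $\varphi_i$. For $0\le r<n$ put $x^r_i=u_i\psi_{i+r}\in\mathbb R^2$. Let $\bar x^r$ and $\bar\psi^r$ be the means of $x^r_i$ and $\psi_{i+r}$ over $1\le i\le n$. Write $\wedge$ for the determinant of two vectors in $\mathbb R^2$. Let $E$ be the set of all $r$ such that both coordinates of $x^r$ have $\rho\le\theta$ and
$$|\bar x^r\wedge\bar\psi^r|>8\theta .$$
We claim that $m=|E|<2n/k$. Suppose not, and define matrices on $E\times E$ by
$$Z(r,r')=\frac1n\sum_{i=1}^n(x^r_i-\bar x^r)\wedge\psi_{i+r'},\qquad K(r,r')=\bar x^r\wedge\bar\psi^{r'}+\bar x^{r'}\wedge\bar\psi^{r}.$$
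Each row of $Z$ is a difference of two correlations as in Step 1. Hence $\|Z\|_F\le4\theta m$.

The expression $x^r_i\wedge\psi_{i+r'}=u_i\,(\psi_{i+r}\wedge\psi_{i+r'})$ is antisymmetric in $r,r'$. Therefore $K=-Z-Z^\top$ and $\|K\|_F\le8\theta m$.

By its definition, $K$ has rank at most four. The sum of its absolute diagonal entries is at most its nuclear norm, so
$$\sum_{r\in E}|K(r,r)|\le\sqrt4\,\|K\|_F\le16\theta m .$$
But $|K(r,r)|=2|\bar x^r\wedge\bar\psi^r|>16\theta$ for every $r\in E$, a contradiction.

*Step 3: both rows.* Let $M^r=(\varphi_i\psi_{i+r}^\top)_{i=1}^n$, and let $\mu_0,\mu_1$ be the rows of its mean. Coordinatewise, $0\le\mu_0,\mu_1\le\bar\psi^r$. In the plane,
$$(\mu_0\wedge\mu_1)\,\bar\psi^r=(\mu_0\wedge\bar\psi^r)\,\mu_1-(\mu_1\wedge\bar\psi^r)\,\mu_0 .$$
Evaluating a coordinate in which $\bar\psi^r$ is positive gives
$$|\det\bar M^r|\le|\mu_0\wedge\bar\psi^r|+|\mu_1\wedge\bar\psi^r|.$$
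This also holds if $\bar\psi^r=0$. By Step 2, fewer than $4n/k$ shifts $r$ satisfy both $\rho(M^r)\le\theta$ and $|\det\bar M^r|>16\theta$.

By independence and stationarity, every $M^r$ has the law of $M$. Averaging over the $n$ shifts proves the lemma. $\square$

**Lemma S3 (Periodogram of noise).** *If $y\in\mathbb R^n$ is $\sigma$-subgaussian, then $\mathbb P(\|y\|_{(k)}>\sigma h)\le e^{-k}$.*

**Proof of Lemma S3.** Fix $k$ frequencies, and let $Y\in\mathbb R^{2k}$ list the real and imaginary parts of $\hat y$ at them. The map $y\mapsto Y$ has operator norm at most $\sqrt{2/n}$, so $\mathbb Ee^{\langle v,Y\rangle}\le e^{\sigma^2|v|^2/n}$.

As in [21], substitute $v=\sqrt n\,\xi/(2\sigma)$ with $\xi$ standard normal and integrate over $\xi$. This gives $\mathbb Ee^{n|Y|^2/(8\sigma^2)}\le\mathbb Ee^{|\xi|^2/4}=2^k$. By Markov's inequality, $\mathbb P(|Y|>\sigma h)\le(2k/(30n))^k$. There are at most $(2en/k)^k$ choices of frequencies, and $4e/30<e^{-1}$. $\square$

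**Lemma S4 (Tables track their conditional means).** *On any fixed subsample, each of the inequalities*
$$\|U-M\|_{(k)}\le0.4\,\varepsilon_0,\qquad \|U-\Psi\|_{(k)}\le0.4\,\varepsilon_0$$
*fails with probability at most $4e^{-k}$.*

**Proof of Lemma S4.** For the first inequality let $H=\bigcup_{i\ge1}an(W-iD)$. For the second let $H$ be the set of all nodes before the window. Then $\mathbb E[\Psi_t\mid\eta_{H+t}]$ equals $M_t$ or $\Psi_t$, respectively.

Since $D>\tau$, in both cases $H$ lies before the window and $H\cup Q\subseteq H+D$. Along a subsample, the families $\eta_{H+t}$ therefore generate a filtration. By Lemma S1, $U_t$ is measurable with respect to $\eta_{H+t+D}$.

The entries of $U_t$ lie in $[0,\delta^{-d}]$. Each entry of $U_t-\mathbb E[U_t\mid\eta_{H+t}]$ thus forms a $(\delta^{-d}/2)$-subgaussian vector along the subsample. By parts 1.) and 2.) of Lemma S2, the entries of $\mathbb E[U_t-\Psi_t\mid\eta_{H+t}]$ are at most $\gamma$ in absolute value.

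Apply Lemma S3 to the four entries and (S1) to the bias. With probability at least $1-4e^{-k}$, the norm is at most $\delta^{-d}h/2+\sqrt2\gamma\le0.4\,\varepsilon_0$. $\square$

**Proof of Theorem 1.** We may assume $\varepsilon\le1$. Fix a probe and a subsample. Suppose that the subsample votes and that the first inequality of Lemma S4 holds. Put $x=\rho(U)+\varepsilon$. By (S1) and (2),
$$\rho(M)\le x,\qquad |\det\bar M|>40x-6\varepsilon\ge34x .$$
Choose $\theta=2^j\varepsilon$ with $j\ge0$ and $x\le\theta<2x$. Then $\rho(M)\le\theta$ and $|\det\bar M|>16\theta$. Since $|\det\bar M|\le1$, at most $\log_2(1/\varepsilon)$ values of $j$ are possible.

By stationarity, Lemma 1 applies to every subsample, so Lemma 2 applies for each $j$. The probability of a vote is thus at most
$$4e^{-k}+\frac4k\log_2\frac1\varepsilon\le\frac4k\log_2\frac2\varepsilon\le\frac2k\log_2\frac nk ,$$
where we used $\varepsilon\ge2h\ge2\sqrt{k/n}$. By Markov's inequality, a majority of votes has at most twice this probability. Summing over $\Pi$ finishes the proof. $\square$

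**Lemma S5 (Most subsamples converge).** *Fix a probe and $\zeta>0$. Call a subsample good if $\|U-\mathbb E\Psi_0\|_{(k)}\le3\zeta$. Put*
$$\Delta_m=\frac1{nD}\sum_{t=\tau+1}^{\tau+nD}\|\Psi_t-\Psi^m_t\|_F^2 .$$

**1.)** *Let $\varepsilon_0+\sqrt m\,h\le\zeta/4$. Outside an event of probability at most $32e^{-k}$, the inequality $\Delta_m\le\zeta^2$ implies that more than half of the subsamples are good.*

**2.)** *Along any sequence of parameter choices with $n\to\infty$, $\varepsilon_0\to0$ and $\sum e^{-k}<\infty$, almost surely more than half of the subsamples are eventually good.*

**3.)** *If $\zeta\le\lambda/400$ and $\varepsilon\le\zeta/4$, every good subsample has $|\det\bar U|\ge\lambda-18\zeta$ and votes.*

**Proof of Lemma S5.** **1.)** Within a subsample, the tables $\Psi^m_t$ whose indices $i$ are congruent modulo $m$ are independent. Hölder's inequality over the $m$ classes and Hoeffding's lemma show that each entry of $\Psi^m-\mathbb E\Psi_0$ forms a $(\sqrt m/2)$-subgaussian vector. By Lemmas S3 and S4, the bound
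$$\|U-\Psi\|_{(k)}+\|\Psi^m-\mathbb E\Psi_0\|_{(k)}\le0.4\,\varepsilon_0+\sqrt m\,h/2\le\zeta/8$$
fails on a given subsample with probability at most $8e^{-k}$. By Markov's inequality, it fails on more than a quarter of the subsamples with probability at most $32e^{-k}$.

If $\Delta_m\le\zeta^2$, then on fewer than a quarter of the subsamples the mean of $\|\Psi_t-\Psi_t^m\|_F^2$ exceeds $4\zeta^2$. On the others, (S1) gives $\|\Psi-\Psi^m\|_{(k)}\le2\sqrt2\,\zeta$. The claim follows from $2\sqrt2+1/8<3$.

**2.)** Fix $m$ with $e_m<\zeta$. The shift on the i.i.d. noise is ergodic, so Birkhoff's theorem gives $\Delta_m\to e_m^2$ almost surely. Also $h\le\varepsilon_0\to0$. Apply 1.) and the Borel–Cantelli lemma.

**3.)** By Sec. S1, $|\det\bar U|\ge\lambda-18\zeta\ge382\zeta$ and $\rho(U)\le7.5\zeta$. The right side of (2) is therefore at most $310\zeta$. Moreover $\varepsilon\le1$, because $\lambda\le1$. $\square$

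**Proof of Theorem 2.** Apply parts 1.) and 3.) of Lemma S5 with $\zeta=\lambda/400$. Markov's inequality gives $\mathbb P(\Delta_m>\zeta^2)\le e_m^2/\zeta^2$. $\square$

**Proof of Theorem 3.** *Tuning.* Enumerate the probes of each query. There are fewer than $4^w$ queries. For $2^\ell\le T<2^{\ell+1}$ with $\ell\ge1$, use only the first $2^\ell$ observations. For an integer $q\ge2$ put
$$D=(\tau+1)\,q!,\qquad n=\Big\lfloor\frac{2^\ell-\tau}{D}\Big\rfloor,\qquad r=q^{2w+1},\qquad k=\lceil n/r\rceil,\qquad\delta=1/q .$$
Take $\varepsilon=\varepsilon_0$, and let $\Pi$ consist of the first $q$ probes. Call $q$ *feasible* for $\ell$ if $n\ge\ell r$ and
$$\frac{4^{w+1}q\,r\log_2r}{n}\le\min\Big\{\ell^{-2},\ \min_{2^\ell\le T<2^{\ell+1}}\alpha_T\Big\}. \tag{S4}$$
Only finitely many $q$ are feasible for a given $\ell$. Use the largest, denoted $q(\ell)$. If there is none, or if $T=1$, answer "independent" to all queries.

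For fixed $q$, the left side of (S4) is $O(2^{-\ell})$. The right side multiplied by $2^\ell$ tends to infinity, because $T\alpha_T\to\infty$. Hence each $q$ is feasible for all large $\ell$, and $q(\ell)\to\infty$.

Feasibility gives $k\ge\ell$ and $1/r\le k/n\le2/r$. Since $d\le w$, it follows that $\delta^{-d}h\le4\sqrt{\log(30r)/q}$. Thus $\varepsilon_0\to0$ and $\sum_\ell e^{-k}<\infty$.

*Part 2.)* If $\mathcal G$ is autocorrelated, $D$ is always admissible. In general it is admissible once $q(\ell)>\tilde Np$. This holds beyond a threshold $T_0$ that depends on the process only through $\tilde Np$.

By Theorem 1, the probability that some d-separated query is answered "dependent" is then at most the left side of (S4), and hence at most $\alpha_T$. Outside this event the pruning step deletes every false link, because some copy of such a link has a d-separating set in the window.

*Part 1.)* The bound $\ell^{-2}$ in (S4) is summable. By the Borel–Cantelli lemma, almost surely all d-separated queries are eventually answered "independent".

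A conditionally dependent query has a probe with $\lambda>0$ by Lemma S2, and this probe eventually belongs to $\Pi$. By parts 2.) and 3.) of Lemma S5, almost surely the query is eventually answered "dependent".

There are finitely many queries. Under faithfulness, all answers therefore eventually agree with d-separation. By the oracle theorem the first step of Algorithm 1 then returns $\mathcal P(\mathcal G)$, and pruning deletes none of its links. $\square$

**Proof of Theorem 4.** Call the observed series $X$ and $Y$, and let $\mathcal E$ be the event that the method links $X_0$ and $Y_0$.

**1.)** Fix $m\ge1$ and put $K=\tau+1$. Let $\xi_t$ be latent i.i.d. fair bits, and let $J_t$ be independent noises that are uniform on $\{0,\dots,m-1\}$. For $0\le i<m$, let $P_i$ be the process
$$X_t=\xi_{t-iK},\qquad Y_t=\xi_{t-J_tK}.$$
Different times in the window belong to different connected components of its graph, while $X_t$ and $Y_t$ are dependent. So $P_i$ is faithful, and consistency gives $P_i(\mathcal E)\to1$.

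Let $\mathcal G_0$ have the edges $C_{t-1}\to C_t\to X_t$ and $C'_{t-1}\to C'_t\to Y_t$. Under $\mathcal G_0$, the event $\mathcal E$ is a false link. Put $\nu=T+mK$. Let $C,C'$ be independent clocks on $\mathbb Z_\nu$. At each step a clock is redrawn uniformly with probability $T^{-2}$, and otherwise it advances by one. Each clock is determined by the noises since its last redraw, so Assumption 1 holds. Its stationary law is uniform.

For fixed maps $u:\mathbb Z_\nu\to\{0,1\}$ and $J:\mathbb Z_\nu\to\{0,\dots,m-1\}$, set
$$X_t=u(C_t),\qquad Y_t=u\big(C'_t-J(C'_t)K\big).$$
This is a process with graph $\mathcal G_0$. Now draw $u$ and $J$ uniformly at random.

Consider the event that $C_1=C'_1-iK$ and that no redraw occurs at times $2,\dots,T$. It has probability at least $(1-T^{-2})^{2T}/\nu$. Given this event the sample has exactly the law $P_i$, because the arguments of $u$ and $J$ range over fewer than $\nu$ consecutive residues. The $m$ events are disjoint. Some fixed pair $(u,J)$ attains at least the average probability of $\mathcal E$, so
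$$\mathrm{FP}_T(\mathcal G_0)\ge\frac{(1-T^{-2})^{2T}}{T+mK}\sum_{i=0}^{m-1}P_i(\mathcal E)=\frac{m-o(1)}T .$$
Since $m$ was arbitrary, the claim follows.

**2.)** Fix signs $\sigma_1,\sigma_2,\dots$ whose empirical mean and empirical autocorrelations at all positive lags tend to zero. Almost every sequence of fair signs has this property. Let $\xi_t$ be latent i.i.d. standard normal variables, and put
$$X_t=\mathbf 1\Big\{p^{-1/2}\sum_{i=1}^p(1+\sigma_i)\xi_{t-i}>0\Big\},\qquad Y_t=\mathbf 1\Big\{p^{-1/2}\sum_{i=1}^p(1-\sigma_i)\xi_{t-i}>0\Big\}.$$
The variables $X_t$ and $Y_t$ have disjoint sets of ancestors, so $\mathcal E$ is a false link.

Fix $T$ and let $p\to\infty$. By convergence of covariances, the two Gaussian sums at times $1,\dots,T$ converge jointly in law to $(Z+Z_t,\,Z-Z_t)_{t\le T}$, where $Z,Z_1,\dots,Z_T$ are i.i.d. standard normal. None of these limits has an atom at zero. The law of the binary sample therefore converges to the mixture, over $z\sim\mathcal N(0,1)$, of the processes
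$$P^z:\qquad X_t=\mathbf 1\{z+Z_t>0\},\quad Y_t=\mathbf 1\{z-Z_t>0\}.$$
Each $P^z$ is i.i.d. in time and has the graph $X_t\leftarrow Z_t\to Y_t$. Both marginals are non-degenerate, but the outcome $(0,0)$ has probability zero for $z\ge0$, and $(1,1)$ has probability zero for $z<0$. So $X_t$ and $Y_t$ are dependent, and $P^z$ is faithful. Consistency and dominated convergence now give
$$\sup_{\mathcal G}\mathrm{FP}_T(\mathcal G)\ge\mathbb E_z\,P^z(\mathcal E)\to1. \qquad\square$$

## S3 A variant for unknown Hölder constants

**Proposition S1.** *There is a test that depends only on $N$, $\tau$ and the variable types, and for which part 1.) of Theorem 3 holds for every process that satisfies Assumptions 1 and 2 with some $(L,\beta)$.*

**Proof of Proposition S1.** For each query, list the probes so that each occurs infinitely often. For $2^\ell\le T<2^{\ell+1}$, use the first $2^\ell$ observations. Let $D$ be the largest number of the form $(\tau+1)q!$ that is at most $2^{\ell/2}$. If there is none, or if $\ell=0$, answer "independent". Put
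$$k=\lceil\sqrt n\,\rceil,\qquad\delta=n^{-1/(8w)},\qquad\varepsilon=1/\ell .$$
For $j\le\ell$, evaluate the $j$-th listed probe with $j$ in place of $L$. A vote for it now requires both (2) and $|\det\bar U|>2^{-j}$.

Let $(L,\beta)$ be valid constants for the process. Assumption 2 then also holds with every $j\ge L$ in place of $L$. Since $2^{\ell/2}-2\le n\le2^\ell$, the corresponding values of $\varepsilon_0$ decay exponentially in $\ell$, uniformly over $j\le\ell$. They are thus eventually smaller than $\varepsilon$. The stride $D$ is eventually admissible.

Consider a d-separated query. By Theorem 1, the probability that some entry with $L\le j\le\ell$ receives a majority is eventually at most $4\ell^2/\sqrt n$. This is summable in $\ell$. For each of the finitely many $j<L$, the table is $(L/j)^d$ times the table normalized with $L$, and $\det\mathbb E\Psi_0=0$ by Lemma 1. Apply part 2.) of Lemma S5 with small $\zeta$. Almost surely, more than half of the subsamples eventually have $|\det\bar U|\le2^{-j}$ and do not vote. The query is therefore almost surely eventually answered "independent".

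Consider a conditionally dependent query, and a probe with effect size $\lambda>0$ under the normalization $L$. It occurs at some position $j\ge L$ with $\lambda(L/j)^{2d}>2^{-j}$. The left side is its effect size under the normalization $j$. Parts 2.) and 3.) of Lemma S5, with small $\zeta$, show that almost surely this entry eventually receives a majority.

The conclusion about $\mathcal P(\mathcal G)$ follows from the oracle theorem, as in the proof of Theorem 3. $\square$
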